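\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathrm e}
\newcommand{\bb}{\overline b}
\newcommand{\KX}{K_{\rm X}}
\newcommand{\cX}{c_{\rm X}}
\newcommand{\ds}{\,|\mathrm d\zeta|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the field-of-values bound for augmented
Krylov approximation of matrix $\varphi$-function actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
Liu and Schweitzer [arXiv:2607.17819] bounded the error of the best polynomial
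approximation to a linear combination of matrix $\varphi$-function actions, in
the augmented form used by KIOPS, by means of a field of values that does not
depend on the input vectors. Their proof introduces a basis-dependent metric and
invokes the Crouzeix--Palencia theorem. We give a short proof that needs
neither. It uses only Cauchy's integral formula, a pair of singular vectors, and
the convexity of the field of values. It covers every square matrix and every
choice of basis, and it yields the constant $2$. The main step is a shortened
form of Lorist and Schwenninger's proof of Crouzeix's conjecture, in which one
test function and an infimum replace the quadratic estimates and the telescoping
series.

\smallskip
\noindent\textbf{Keywords.} matrix $\varphi$-functions, Krylov subspace method,
field of values, Crouzeix's inequality

\smallskip
\noindent\textbf{MSC codes.} 65F60, 15A16, 15A60, 47A25
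\par}

\section{Introduction}\label{sect:intro}

An exponential integrator for a stiff system $u'=Au+g(t,u)$, with
$A\in\C^{n\times n}$, spends most of its time on vectors of the form
\begin{equation}\label{eq:comb}
  \varphi_0(A)b_0+\varphi_1(A)b_1+\cdots+\varphi_s(A)b_s,
  \qquad \varphi_k(\zeta)=\sum_{j=0}^\infty\frac{\zeta^j}{(j+k)!};
\end{equation}
see~\cite{hoos10}. Following an idea that goes back to Saad~\cite{saad92}, the
KIOPS algorithm~\cite{grt18} obtains~\eqref{eq:comb} as the first $n$ entries
of $\e^Kc$, where
\begin{equation}\label{eq:K}
  K=\begin{bmatrix}A&B\\0&J_s(0)\end{bmatrix},\qquad
  B=[b_s,\dots,b_1],\qquad
  c=\begin{bmatrix}b_0\\e_s\end{bmatrix}.
\end{equation}
Here $J_s(0)$ is the upper triangular nilpotent Jordan block of order $s$, and
$e_s$ is the last unit vector of $\C^s$. Error estimates based on the field of
values $\F(K)=\{z^*Kz:\|z\|_2=1\}$ are poor when $B$ is large.

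Liu and Schweitzer~\cite[Thm.~5.3]{lisc26} showed that, for best polynomial
approximation, $\F(K)$ can be replaced by the field of values of the matrix
\begin{equation}\label{eq:W}
  W=\begin{bmatrix}A&E\\0&J\end{bmatrix},\qquad
  E=[I_n,0,\dots,0]\in\C^{n\times ns},\qquad J=J_s(0)\otimes I_n,
\end{equation}
of Al-Mohy and Liu~\cite{alli26}, which does not involve the $b_j$. They
identify $K$ with a restriction of $W$, pull the inner product back along this
identification, and compare the resulting metric field of values with $\F(W)$
through a matrix square root. The analytic work is then done by Crouzeix's
inequality
\begin{equation}\label{eq:cr}
  \|f(M)\|_2\le C_{\rm cr}\max_{\zeta\in\F(M)}|f(\zeta)|,
\end{equation}
which holds for all square matrices $M$ and all $f$ analytic near $\F(M)$, with
a universal constant $C_{\rm cr}\le1+\sqrt2$~\cite{crou07,crpa17}.

The optimal value $C_{\rm cr}=2$ was established in 2026 by Jin~\cite{jin26} and
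by Lorist and Schwenninger~\cite{losc26}; see also~\cite{luo26}, and
\cite{open26} for matrix-valued functions. The shortest argument known to us is
that of~\cite{losc26}, which Crouzeix and Greenbaum~\cite[sect.~2]{crgr26} have
rewritten without dilations.

This paper proves the theorem of Liu and Schweitzer from first principles, and
it shortens both halves of the argument. In the algebraic half, we estimate in
the space on which $W$ acts, so that no second metric is needed. In the analytic
half, we prove~\eqref{eq:cr} for entire $f$, with constant $2$, by inserting one
three-term function into a nonnegative quadratic form. This step uses the
ingredients of~\cite{losc26}, but combines them more directly. The resulting
bound also follows from~\cite{lisc26} together with~\cite{jin26}
or~\cite{losc26}, so the contribution is the proof.

Section~\ref{sect:block} fixes the notation, and Section~\ref{sect:fov} contains
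the analytic step. The theorem and its KIOPS case follow in
Section~\ref{sect:poly}, and Section~\ref{sect:concl} concludes.

\section{Block formulations}\label{sect:block}

Let $A\in\C^{n\times n}$ and $b_0,\dots,b_s\in\C^n$ be arbitrary, and put
$\bb=[b_1^*,\dots,b_s^*]^*$ and $b=[b_0^*,\bb^*]^*$. Let $X\in\C^{ns\times s}$,
$N\in\C^{s\times s}$ and $\gamma\in\C^s$ satisfy
\begin{equation}\label{eq:X}
  JX=XN,\qquad X\gamma=\bb,
\end{equation}
and define
\begin{equation}\label{eq:KX}
  \KX=\begin{bmatrix}A&EX\\0&N\end{bmatrix},\qquad
  \cX=\begin{bmatrix}b_0\\\gamma\end{bmatrix},\qquad
  \Pi=[I_n,0]\in\C^{n\times(n+s)}.
\end{equation}
In~\cite{lisc26}, $b_s\neq0$, the columns of $X$ are any basis of the Krylov
space generated by $J$ and $\bb$, and~\eqref{eq:X} defines $N$ and $\gamma$. We
use only~\eqref{eq:X}.

For $m\ge1$, let $\mathcal P_{m-1}$ denote the polynomials of degree less than
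$m$. For a compact set $\Omega\subset\C$, write
\[
  E_{m-1}(f,\Omega)=\inf_{p\in\mathcal P_{m-1}}\,
  \max_{\zeta\in\Omega}|f(\zeta)-p(\zeta)|.
\]

\section{A field-of-values inequality}\label{sect:fov}

Let $M\in\C^{d\times d}$. The set $\F(M)$ is compact, contains the eigenvalues
of $M$, and is convex by the Toeplitz--Hausdorff
theorem~\cite[Chap.~1]{gura97}. Let $\Gamma$ be the boundary of a convex polygon
whose interior contains $\F(M)$. Let $\nu(\zeta)$ be the outer unit normal
(at a vertex, that of either side), and put
\[
  R(\zeta)=\frac{\nu(\zeta)}{2\pi}(\zeta I-M)^{-1},\qquad \zeta\in\Gamma.
\]
Since $\mathrm d\zeta=\mathrm i\nu\ds$, Cauchy's integral
formula~\cite[sect.~1.2]{high08} reads
\begin{equation}\label{eq:cauchy}
  \int_\Gamma gR\ds=g(M)\qquad\text{for every entire function } g.
\end{equation}
We also need the following classical observation, which underlies the work of
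Delyon and Delyon~\cite{dede99}.

\begin{lemma}\label{lem:pos}
For all $\zeta\in\Gamma$ and $z\in\C^d$, we have $\re z^*R(\zeta)z\ge0$.
\end{lemma}

\begin{proof}
After scaling, we may write a nonzero $z$ as $(\zeta I-M)q$ with $\|q\|_2=1$.
Then $2\pi z^*R(\zeta)z=\nu(\zeta)\,\overline{(\zeta-q^*Mq)}$. The real part is
nonnegative because $q^*Mq$ lies in the polygon and $\nu(\zeta)$ is an outer
normal.
\end{proof}

\begin{proposition}\label{pro:two}
For every $M\in\C^{d\times d}$ and every entire function $f$,
\[
  \|f(M)\|_2\le2\max_{\zeta\in\F(M)}|f(\zeta)|.
\]
\end{proposition}

\begin{proof}
Since $\F(M)$ is convex, $\Gamma$ can be chosen arbitrarily close to it: take
the convex hull of the closed squares of a fine grid that meet $\F(M)$. By
continuity and scaling, it therefore suffices to show that $|f|\le1$ on $\Gamma$
implies $\|f(M)\|_2\le2$.

Put $T=f(M)$ and suppose that $\kappa:=\|T\|_2>2$. Choose unit singular vectors
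$x$ and $y$ with $Tx=\kappa y$ and $y^*T=\kappa x^*$. For continuous
$u,v\colon\Gamma\to\C^d$, write $[u,v]=\int_\Gamma u^*Rv\ds$, so that
$\re[v,v]\ge0$ by Lemma~\ref{lem:pos}. Define
\[
  \mu_k=\re\int_\Gamma \overline f^{\,k}\,x^*T^kRx\ds,\qquad k\ge0.
\]
With $L=\int_\Gamma\|R\|_2\ds$, formula~\eqref{eq:cauchy} gives $\mu_0=1$ and
$\|T^k\|_2\le L$, whence $|\mu_k|\le L^2$. Thus $\mu:=\inf_{k\ge0}\mu_k$ is
finite and $\mu\le1$.

Fix $k\ge0$, set $w=(T^*)^kx$ and $\omega=\|w\|_2^2=x^*T^kw$, and consider the
functions
\[
  v_1=\overline f\,y,\qquad v_2=x,\qquad v_3=f^kw
\]
on $\Gamma$. We compute the nine numbers $\re[v_i,v_j]$. For $i=j$,
Lemma~\ref{lem:pos}, the bound $|f|\le1$ and $\int_\Gamma R\ds=I$ give
\[
  \re[v_1,v_1]\le1,\qquad [v_2,v_2]=1,\qquad \re[v_3,v_3]\le\omega.
\]
For $i<j$, the scalar factor in the integrand is a power of $f$,
so~\eqref{eq:cauchy} gives
\[
  [v_1,v_2]=y^*Tx=\kappa,\qquad
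  [v_1,v_3]=y^*T^{k+1}w=\kappa\omega,\qquad
  [v_2,v_3]=x^*T^kw=\omega.
\]
For $i>j$, we substitute $y=Tx/\kappa$ and $w^*=x^*T^k$ and use $RT=TR$ to get
\[
  \re[v_2,v_1]=\mu_1/\kappa,\qquad
  \re[v_3,v_1]=\mu_{k+1}/\kappa,\qquad
  \re[v_3,v_2]=\mu_k.
\]
Hence $v=v_1-v_2-v_3$ satisfies
\begin{equation}\label{eq:key}
  0\le\re[v,v]\le(2-\kappa)(1+\omega)+\mu_k-\frac{\mu_1+\mu_{k+1}}{\kappa}.
\end{equation}
As $\kappa>2$ and $\omega\ge0$, it follows that $\mu_k\ge\kappa-2+2\mu/\kappa$
for every $k\ge0$. Taking the infimum over $k$ gives
$(\kappa-2)\mu/\kappa\ge\kappa-2$, that is, $\mu\ge\kappa>2$. This contradicts
$\mu\le1$.
\end{proof}

The singular vector, the numbers $\mu_k$, the function $v_1-v_2$ and the use of
commutativity are all taken from Lorist and
Schwenninger~\cite[Lem.~1]{losc26}. Their proof, like the version
in~\cite{crgr26}, has four further steps. It bounds $\kappa\mu_k-\mu_{k+1}$ from
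below in terms of $r=\re[v_1-v_2,v_1-v_2]$ by completing a square, sums these
bounds with geometric weights, estimates $r$ separately, and eliminates $\mu_1$.
Including $v_3$ in the test function replaces these steps by the single
inequality~\eqref{eq:key}. That inequality is linear in the $\mu_k$ and does not
contain $r$, which is why an infimum finishes the proof.

\section{Polynomial approximation bounds}\label{sect:poly}

We can now prove~\cite[Thm.~5.3]{lisc26}.

\begin{theorem}\label{thm:main}
Let $W$, $\KX$, $\cX$ and $\Pi$ be given by~\eqref{eq:W} and~\eqref{eq:KX},
where $X$, $N$ and $\gamma$ satisfy~\eqref{eq:X}. Then, for every $m\ge1$,
\begin{equation}\label{eq:main}
  \inf_{p\in\mathcal P_{m-1}}\bigl\|\Pi\bigl(\e^{\KX}-p(\KX)\bigr)\cX\bigr\|_2
  \le2\,\|b\|_2\,E_{m-1}\bigl(\exp,\F(W)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $p\in\mathcal P_{m-1}$ and $f=\exp-p$. As in~\cite{lisc26}, put
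$Q=\diag(I_n,X)$. By~\eqref{eq:X},
\[
  WQ=\begin{bmatrix}A&EX\\0&JX\end{bmatrix}=Q\KX,\qquad Q\cX=b,
\]
so the power series of $f$ gives $f(W)b=Qf(\KX)\cX$. Multiplication by $Q$ does
not change the first $n$ entries of a vector. Therefore, by
Proposition~\ref{pro:two},
\[
  \|\Pi f(\KX)\cX\|_2\le\|f(W)b\|_2\le2\,\|b\|_2\max_{\zeta\in\F(W)}|f(\zeta)|.
\]
Now take the infimum over $p$.
\end{proof}

In~\cite{lisc26} the bound is stated with $C_{\rm cr}$ in place of $2$. Every
constant that is valid in~\eqref{eq:cr} is at least $2$, since $M=2J_2(0)$ has
norm $2$ and $\F(M)$ is the unit disk. So~\eqref{eq:main} implies that
statement for every admissible $C_{\rm cr}$.

\begin{corollary}\label{cor:kiops}
For the KIOPS pair $K$, $c$ of~\eqref{eq:K} and every $m\ge1$,
\[
  \inf_{p\in\mathcal P_{m-1}}\bigl\|\Pi\bigl(\e^{K}-p(K)\bigr)c\bigr\|_2
  \le2\,\|b\|_2\,E_{m-1}\bigl(\exp,\F(W)\bigr).
\]
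\end{corollary}

\begin{proof}
Take $X=[J^{s-1}\bb,\dots,J\bb,\bb]$. Since $J^s=0$, the relations~\eqref{eq:X}
hold with $N=J_s(0)$ and $\gamma=e_s$. Since $EJ^k\bb=b_{k+1}$ for $0\le k<s$,
we have $EX=B$. Thus $\KX=K$ and $\cX=c$.
\end{proof}

The proof in~\cite{lisc26} passes through a slightly sharper estimate, in terms
of the metric field of values, and this estimate is not lost. Let the columns of
$U$ be an orthonormal basis of the range of $Q$, which is $W$-invariant and
contains $b$. Then $f(W)b=Uf(U^*WU)U^*b$. Applying Proposition~\ref{pro:two} to
$U^*WU$ shows that $\F(W)$ may be replaced in~\eqref{eq:main} by
\[
  \F(U^*WU)=\left\{\frac{z^*Q^*Q\KX z}{z^*Q^*Qz}:Qz\ne0\right\},
\]
which, for $X$ of full column rank, is the metric field of values
of~\cite{lisc26}.

Like the inequalities in~\cite[Thm.~5.3 and Cor.~5.4]{lisc26}, these bounds
concern the best polynomial. They do not extend to the Euclidean Arnoldi iterate
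for $K$. Indeed, for $n=s=m=1$, $A=0$, $b_0=1$ and $b_1=\beta>0$, that iterate
has first entry $\e^{\beta/2}$. The exact value is $1+\beta$, and the right-hand
side of~\eqref{eq:main} grows only linearly in $\beta$.

\section{Conclusions}\label{sect:concl}

We have proved the best-approximation bound of Liu and Schweitzer, with
constant $2$, from the identity $WQ=Q\KX$ and the single positivity
estimate~\eqref{eq:key}. The induced metric, its square root and the comparison
of two fields of values are not needed for this purpose, and no spectral set
theorem has to be quoted. Along the way we obtained a shorter derivation of
Crouzeix's inequality for scalar entire functions of matrices.

\end{document}
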